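\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.} }

\title{Limited Data Retention without Random Subset Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Immorlica, Lucier, Mobius and Siderius on online algorithms with limited data retention. In their model an algorithm remembers nothing between rounds except a subset of the last $m$ data points. They showed that $m = O(d\log(d/\epsilon))$ is nevertheless enough to estimate a $d$-dimensional mean to squared error $\epsilon$ from $O(d/\epsilon)$ points. Their proof combines Lueker's theorem on random subset sums with an analysis of stochastic gradient descent under adversarial noise.

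Our proof needs neither. The pattern of kept and deleted points spells out a running sum modulo a power of two, and the median of the last three points supplies the missing leading digits. The analysis consists of two elementary inequalities. It also removes the density assumption from the theorem and lowers the update time from $\textsc{Poly}(d,1/\epsilon)$ to $\textsc{Poly}(d,\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}

A rule that forces old records to be deleted limits what an algorithm can store. How much does it limit what the algorithm can remember? Immorlica, Lucier, Mobius and Siderius~\cite{ILMS} showed that the answer can be very little. An algorithm that holds only a few recent records, but chooses which ones, can estimate a mean about as well as one that keeps everything. In this paper we prove their theorem from first principles.

\paragraph{The Limited Retention Framework}
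Independent samples from a distribution on $\reals^d$ arrive one per round. The algorithm's entire state is a subset of the last $m$ samples, and at an unannounced time $T$ it must estimate the mean $\theta$. Averaging the last $m$ samples gives squared error of order $d/m$. The main theorem of~\cite{ILMS} is that error $\epsilon$ can be reached with $m = O(d\log(d/\epsilon))$, as soon as $T$ is of order $d/\epsilon$.

The original proof represents each coordinate of the current estimate as the average of a retained subset. After every batch of data it takes a gradient step, then searches for a new subset whose average is close to the result. Lueker's theorem~\cite{Lueker} shows that such a subset is likely to exist, provided the distribution has density bounded below near its mean. Each new representation perturbs the estimate, so a second argument is needed to show that gradient descent survives the perturbations.

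\paragraph{A Simpler Retention Policy}
Keeping or deleting a point records one bit, and does so without error. A window of $m$ points can therefore hold a register of about $m/2$ bits, and we would like to keep a rounded running sum there. The obstacle is that $\theta$ can lie anywhere in $\reals^d$, so no fixed number of bits will hold the sum.

We let the sum overflow. Addition modulo an integer is exact, and the residue determines each coordinate of the rounded sample mean up to a multiple of a large number $L$. At query time we return the candidate closest to a rough estimate made from recent data. One recent point is too rough: a variance bound $\sigma^2$ allows it to be off by $L$ with probability about $\sigma^2/L^2$, at an expected cost of about $\sigma^2$ however large $L$ is. The median of three points has a bounded fourth moment, and this brings the cost down to $O(\sigma^4/L^2)$. Since a candidate is chosen only once, at the end, there is no error recursion to analyze.

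\paragraph{Roadmap}
Section~\ref{sec:model} recalls the model and builds the register. Sections~\ref{sec:alg} and~\ref{sec:analysis} complete the proof of the main theorem. The rest of the paper contains two supplements on which that proof does not depend. Section~\ref{sec:unlabeled} shows that the arrival labels provided by the model can be dispensed with, and Section~\ref{sec:regression} applies the register to linear regression. Section~\ref{sec:conclusion} concludes.

\paragraph{Related Work}
The model and the theorem are due to~\cite{ILMS}, whose proof is the only earlier one we know. We borrow their device of buffering the stream into batches. Their lower bound, which we do not revisit, rests on the fact that $m$ points have only $2^m$ subsets, and our register can be seen as the constructive side of that count. Da Cunha et al.~\cite{daCunha} gave a more elementary proof of Lueker's theorem, which simplifies one ingredient of the original argument and leaves the others in place.

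The tools we use are classical. Signaling through the presence or absence of a record is a covert channel of the kind discussed by Lampson~\cite{Lampson}. Recovering a number from its residue and a rough estimate is modulo quantization, which comes from source coding with side information and was applied to distributed mean estimation by Davies et al.~\cite{Davies} and by Mayekar, Suresh and Tyagi~\cite{MST}. The basic guarantee for these quantizers assumes a bound on the distance to the side information; Lemma~\ref{lem:decode} is a version suited to moment bounds. Wu, Wang and Deng~\cite{WWD} use modular counters for streaming estimation of a Gaussian mean in the unit ball, in a model with finitely many memory states. Taking a median to improve tails is familiar from, for example,~\cite{AMS}. The encoding in Section~\ref{sec:unlabeled} follows codes for memories with defective cells~\cite{KT} and wet paper codes~\cite{FGLS}. Our contribution is to observe that these tools suffice for the theorem of~\cite{ILMS}.

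\section{Model and Preliminaries}
\label{sec:model}

\paragraph{Subsampling Algorithms}
We work in the model of~\cite[Section 2]{ILMS}. Items $x_1,x_2,\dotsc$ are drawn independently from an unknown distribution $F$ in a known class. As specified there, every item carries its arrival round as a label. A \emph{subsampling algorithm} starts from $S_0=\emptyset$. In round $t$ it sees only $t$, $x_t$ and $S_{t-1}$, and it selects a state $S_t\subseteq S_{t-1}\cup\{x_t\}$. It satisfies \emph{$m$-recency} if $S_t$ never contains an item from round $t-m$ or earlier. Note that $m$-recency implies $m'$-recency for all $m'\ge m$.

After a round $T$ that it does not know in advance, the algorithm outputs a function of $(S_T,T)$. Our bounds hold for each fixed $T$, and hence also for a random $T$ independent of the data. Running times count arithmetic operations, comparisons and roundings to an integer. Logarithms are to base $2$.

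\paragraph{Mean Estimation}
Here $F$ is a distribution on $\reals^d$ with an arbitrary mean $\theta$, and each coordinate has variance at most $\sigma^2$. The expected squared loss of an output $\hat\theta$ is $E[\|\hat\theta-\theta\|_2^2]$. In~\cite{ILMS} it is further assumed that each coordinate $j$ has density at least $\alpha$ on $[\theta_j-\gamma,\theta_j+\gamma]$. Our main proof does not use this.

\subsection{A Register Formulation}

An \emph{$\ell$-bit register} is a sequence $z_0,z_1,\dotsc\in\{0,1\}^\ell$ given by a fixed initial value and a fixed rule $z_t=\phi(t,z_{t-1},x_t)$. A subsampling algorithm cannot store $z_t$, but it can arrange to be able to recompute it.

\begin{proposition}
\label{prop:register}
For every $\ell$-bit register there is a subsampling algorithm with $(2\ell+6)$-recency such that, in every round $t$, the state $S_t$ contains the last $\min\{t,3\}$ items and $z_t$ can be recovered from $(S_t,t)$. An update or a recovery takes $O(\ell)$ evaluations of $\phi$ and $O(\ell)$ other operations on items.
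\end{proposition}

\begin{proof}
Cut the stream into batches of $k=\ell+3$ items, and write $t=jk+r$ with $0\le r<k$. The state $S_t$ consists of the $r$ items of the unfinished batch and, if $j\ge1$, the following items of batch $j$: the last three, and the $i$th for each $i\le\ell$ such that bit $i$ of $z_{jk}$ is $1$. These are all among the last $2k$ items, and they include the last $\min\{t,3\}$.

To recover $z_t$, read $z_{jk}$ from the labels present in batch $j$ (or use $z_0$ if $j=0$), and apply $\phi$ to the $r$ items that follow. To update when $k$ does not divide $t$, add $x_t$ to the state. When $k$ divides $t$, the whole of the newly finished batch lies in $S_{t-1}\cup\{x_t\}$. Recover $z_{t-1}$, compute $z_t$, and keep only the subset of this batch that $z_t$ prescribes.
\end{proof}

\section{Mean Estimation}
\label{sec:mean}

We now prove Theorem 3.1 of~\cite{ILMS}, in the following stronger form.\footnote{The original statement has $\log(d/\epsilon)$ in place of $\log(2+d/\epsilon)$. The two agree within a factor of $2$ for $\epsilon\le d/2$, and the latter keeps the condition on $m$ meaningful for larger $\epsilon$. Our $T$ counts single items. The version in which a round delivers a batch of $m$ items follows by processing them one at a time.}

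\begin{theorem}
\label{thm:mean}
Let $\epsilon>0$ and $d\ge1$, and put $C_1=18+18\sigma^2+432\sigma^4$ and $C_2=12(2+\log C_1)$. For every $m\ge C_2\,d\log(2+d/\epsilon)$ there is a deterministic subsampling algorithm with $m$-recency whose expected squared loss is at most $\epsilon$ for all $T>C_1d/\epsilon$ and all $F$ with coordinate variances at most $\sigma^2$. Each update, and the output, takes time $O(C_2\,d^2\log(2+d/\epsilon))$.
\end{theorem}

\subsection{Algorithm description}
\label{sec:alg}

Let $b=\lceil\log(2+C_1d/\epsilon)\rceil$ and $q=2^b$. The register holds the vector
\[
z_t=\sum_{s\le\min\{t,q\}}\lfloor qx_s\rfloor \pmod{q^3},
\]
where floors and residues are taken in each coordinate. This takes $\ell=3bd$ bits. Algorithm~\ref{alg:mean} lists the register rule and the output. The subsampling algorithm is obtained from it by Proposition~\ref{prop:register}, which also supplies the last three items.

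\begin{algorithm}[ht]
\caption{Mean Estimation by a Modular Sum}\label{alg:mean}
$z_0\leftarrow 0$\;
\For{rounds $t=1,2,\dotsc,T$}{
  \leIf{$t\le q$}{$z_t\leftarrow (z_{t-1}+\lfloor qx_t\rfloor)\bmod q^3$}{$z_t\leftarrow z_{t-1}$}
}
\medskip
\tcc{Output}
\lIf{$T\le2$}{\Return $x_T$}
$n\leftarrow\min\{T,q\}$\;
\For{$j=1,\dotsc,d$}{
  $a_j\leftarrow$ the median of $[x_{T-2}]_j,\ [x_{T-1}]_j,\ [x_T]_j$\;
  $\hat\theta_j\leftarrow$ a point of $([z_T]_j+q^3\ints)/(nq)$ closest to $a_j$\;
}
\Return $\hat\theta$\;
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:mean}}
\label{sec:analysis}

The first lemma bounds the cost of knowing an estimate $\mu$ only modulo $L$. It is deterministic, so it allows any dependence between $\mu$ and the rough estimate $a$.

\begin{lemma}
\label{lem:decode}
Let $\theta,\mu,a\in\reals$ and $L>0$, and let $\hat\theta$ be a point of $\mu+L\ints$ closest to $a$. Then
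\[
(\hat\theta-\theta)^2\le 9(\mu-\theta)^2+144(a-\theta)^4/L^2 .
\]
\end{lemma}

\begin{proof}
Put $u=|\mu-\theta|$ and $v=|a-\theta|$. Since $\mu$ is itself a candidate, $|\hat\theta-a|\le|\mu-a|\le u+v$. Hence $|\hat\theta-\theta|\le u+2v$ and $|\hat\theta-\mu|\le2(u+v)$. If $\hat\theta=\mu$ or $v\le u$, then $|\hat\theta-\theta|\le3u$. Otherwise $L\le|\hat\theta-\mu|\le4v$, and so $|\hat\theta-\theta|\le3v\le12v^2/L$.
\end{proof}

The second lemma provides the fourth moment that the first one asks for.

\begin{lemma}
\label{lem:median}
If $a$ is the median of three independent real random variables, each with mean $\theta$ and variance at most $\sigma^2$, then $E[(a-\theta)^4]\le3\sigma^4$.
\end{lemma}

\begin{proof}
Let $v_1,v_2,v_3$ be the distances of the variables from $\theta$. At least two of these distances are $|a-\theta|$ or more, so $(a-\theta)^4\le v_1^2v_2^2+v_1^2v_3^2+v_2^2v_3^2$. By independence each term has expectation at most $\sigma^4$.
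\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $n=\min\{T,q\}$. Fix a coordinate and omit it from the notation. The number $\mu=\frac1{nq}\sum_{s\le n}\lfloor qx_s\rfloor$ is within $1/q$ of the average of $x_1,\dotsc,x_n$, so
\[
E[(\mu-\theta)^2]\le 2\sigma^2/n+2/q^2.
\]
Since $z_T\equiv nq\mu\pmod{q^3}$, the set $(z_T+q^3\ints)/(nq)$ equals $\mu+L\ints$ with $L=q^2/n\ge q$. For $T\ge3$, Lemmas~\ref{lem:decode} and~\ref{lem:median} therefore give
\begin{equation}
\label{eq:loss}
E[(\hat\theta-\theta)^2]\le\frac{18\sigma^2}{n}+\frac{18}{q^2}+\frac{432\sigma^4}{q^2}\le\frac{C_1}{n}.
\end{equation}
For $T\le2$ the loss in this coordinate is at most $\sigma^2\le C_1/n$ as well. The total loss is thus at most $C_1d/n$, which is at most $\epsilon$ because both $T$ and $q$ exceed $C_1d/\epsilon$.

By Proposition~\ref{prop:register} the algorithm satisfies $(6bd+6)$-recency. We have
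\[
b\le1+\log C_1+\log(2+d/\epsilon)\le(2+\log C_1)\log(2+d/\epsilon),
\]
so $6bd+6\le12bd\le m$. An update or a recovery takes $O(bd)$ register steps of cost $O(d)$ each. The output needs one further median and one rounding per coordinate.
\end{proof}

\subsection{An Algorithm without Labels}
\label{sec:unlabeled}

Proposition~\ref{prop:register} reads the arrival labels. They are part of the model, but one may wonder whether the approach would survive their removal. Under the density assumption of~\cite{ILMS} it does.

\begin{proposition}
\label{prop:unlabeled}
Suppose the algorithm is told the current round but sees its state only as a list of values in order of arrival. Suppose also that the first coordinate of $F$ has density at least $\alpha$ on an interval of length $2\gamma$. Then Theorem~\ref{thm:mean} still holds, with constants depending on $\sigma,\alpha,\gamma$ and with running time polynomial in $d\log(2+d/\epsilon)$.
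\end{proposition}

The idea is to treat $\ell$ binary digits of each item as a vector over $\mathbb{F}_2$, and to keep a subset whose vectors add up to the register. Such a subset exists whenever the vectors span $\mathbb{F}_2^\ell$, and Gaussian elimination finds it. The proof is in Appendix~\ref{app:unlabeled}.

\section{Linear Regression}
\label{sec:regression}

The second task considered in~\cite{ILMS} is regression. An item is now a pair $(x,y)$ with $x\in[0,B]^d$ and $y=\langle\theta,x\rangle+\xi$. The noise $\xi\sim N(0,\sigma^2)$ is independent of $x$, and all eigenvalues of $E[xx^\top]$ are at least $\lambda>0$. Theorem 4.1 of~\cite{ILMS} states that retention $O(d^2\log(d)\log(d/\epsilon))$ suffices for this task.

We obtain a smaller retention bound under one hypothesis that is not stated there, namely a known bound $\|\theta\|_2\le R$. Some additional hypothesis is unavoidable: Appendix~\ref{app:example} shows that otherwise the worst-case loss is infinite even if all data is kept.

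\begin{theorem}
\label{thm:regression}
There are constants $C_3,C_4$ depending on $\sigma,B,\lambda,R$ such that the following holds for all $\epsilon>0$ and $m\ge C_4\,d\log(2+d/\epsilon)$. Some subsampling algorithm with $m$-recency achieves $E[\|\hat\theta-\theta\|_2^2]\le\epsilon$ whenever $T>C_3d/\epsilon$ and $\|\theta\|_2\le R$. Each update, and the output, takes time polynomial in $d\log(2+d/\epsilon)$.
\end{theorem}

By Cauchy--Schwarz, the same bound holds for the squared prediction error at any query of norm at most $1$. Because $\theta$ is bounded, a whole estimate now fits in the register, and we can run projected stochastic gradient descent on a fine grid. Appendix~\ref{app:regression} gives the calculation, which is of a standard kind (compare~\cite{RSS}).

\section{Conclusions and Future Work}
\label{sec:conclusion}

The freedom to delete records early is as good as an ordinary memory of about $m/2$ bits. Together with three recent records, such a memory suffices to estimate an arbitrary mean under a variance bound alone.

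The algorithm of~\cite{ILMS} has a feature that their theorem does not require and our algorithm does not share: each output coordinate is a plain average of retained values. We instead use an estimator designed for the retention policy, as their framework allows. It would be interesting to know whether an algorithm restricted to plain averages can match the retention bound with updates in time $\textsc{Poly}(d,\log(1/\epsilon))$.

\appendix

\section{Omitted Proof from Section~\ref{sec:unlabeled}}
\label{app:unlabeled}

\begin{proof}[Proof of Proposition~\ref{prop:unlabeled}]
Define $b$ and $q$ as in Section~\ref{sec:alg}, with $C_1+1$ in place of $C_1$. Writing to the register will now occasionally fail. Since $T$ can be arbitrarily large, we restart the sum every $q$ rounds. The register has $\ell=6bd$ bits and holds two vectors modulo $q^3$, both initially zero:
\[
z_t=\begin{cases}\lfloor qx_t\rfloor&\text{if } q\mid t-1,\\ z_{t-1}+\lfloor qx_t\rfloor&\text{otherwise,}\end{cases}
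\qquad\qquad
z'_t=\begin{cases}z_t&\text{if } q\mid t,\\ z'_{t-1}&\text{otherwise.}\end{cases}
\]
The output is that of Algorithm~\ref{alg:mean}, with $z'_T$ in place of $z_T$ when $T\ge q$. It uses the sum of $n=\min\{T,q\}$ rounded items with fixed indices, and this sum is computed from scratch within the last $2q$ rounds.

Let $h(x)\in\mathbb{F}_2^\ell$ consist of the first $\ell$ binary digits of the fractional part of $[x]_1/(2\gamma)$. Use batches of $p+3$ items, where $p=\lceil(\ell+6b+1)/(\alpha\gamma)\rceil$. Call a batch \emph{bad} if the vectors $h(x)$ of its first $p$ items do not span $\mathbb{F}_2^\ell$. Buffer the unfinished batch as in Proposition~\ref{prop:register}. When it ends, keep its last three items and a subset of the first $p$ whose vectors sum to the register, found by Gaussian elimination. If the batch is bad, take this subset to be empty. The round number determines how many entries at the end of the list are buffered items. The three entries before them close the previous batch, and the vectors of the remaining entries sum to the stored register. So no labels are needed. The algorithm satisfies $(2p+6)$-recency, where $p=O(bd/(\alpha\gamma))$, and runs in time polynomial in $p$.

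Fix a nonzero $c\in\mathbb{F}_2^\ell$. If $[x]_1$ were uniform on an interval of length $2\gamma$, then $h(x)$ would be uniform on $\mathbb{F}_2^\ell$. Hence $\langle c,h(x)\rangle=1$ on a subset of that interval of length $\gamma$, and this event has probability at least $\alpha\gamma$ under $F$. By a union bound over $c$, a batch is bad with probability at most
\[
2^\ell(1-\alpha\gamma)^p\le2^{\ell-\alpha\gamma p}\le1/(2q^6).
\]
The event $\mathcal{E}$ that a bad batch ends in the last $2q$ rounds thus has probability at most $q^{-5}$.

The case $T\le2$ is unchanged, so let $T\ge3$ and fix a coordinate. Let $\mu$ be the average of $\lfloor qx_s\rfloor/q$ over the $n$ indices above, and let $v=|a-\theta|$. Outside $\mathcal{E}$ the sum is stored correctly and Lemma~\ref{lem:decode} applies. On $\mathcal{E}$ the output is still within $L/2\le q^2/2$ of $a$, so $(\hat\theta-\theta)^2\le2v^2+q^4/2\le v^4/q^2+q^4$. Here we used $2v^2\le v^4/q^2+q^2$ and $q\ge2$. In both cases
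\[
(\hat\theta-\theta)^2\le9(\mu-\theta)^2+144v^4/q^2+q^4\,\mathbf{1}_{\mathcal{E}}.
\]
As in~\eqref{eq:loss}, the expectation is at most $C_1/n+1/q\le(C_1+1)/n$. Summing over coordinates gives loss at most $\epsilon$ for $T>(C_1+1)d/\epsilon$.
\end{proof}

\section{Omitted Proof from Section~\ref{sec:regression}}
\label{app:regression}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Let $K=dB^2$, so that $\|x\|_2^2\le K$, and set
\[
C_3=\frac{4B^2R^2}{\lambda}+\frac{8\sigma^2B^2}{\lambda^2},\quad
n=\left\lceil\frac{C_3d}{\epsilon}\right\rceil,\quad
\delta=\frac{\epsilon}{8Rnd},\quad
t_0=\frac{2K}{\lambda},\quad
\eta_t=\frac{2}{\lambda(t+t_0)}\le\frac1K.
\]
Start from $w_0=0$. In round $t\le n$, form $w'_t=w_{t-1}+\eta_t(y_t-\langle w_{t-1},x_t\rangle)x_t$. Obtain $w_t$ by projecting $w'_t$ onto the ball of radius $R$ about the origin and rounding each coordinate toward zero to a multiple of $\delta$. After round $n$ leave the vector unchanged. The output is $w_T$, which equals $w_n$ when $T>C_3d/\epsilon$. The vector $w_t$ fits in $d\lceil\log(1+2R/\delta)\rceil=O(d\log(2+d/\epsilon))$ bits, so Proposition~\ref{prop:register} gives the claimed recency and running time.

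Let $e_t=E[\|w_t-\theta\|_2^2]$. With $u=w_{t-1}-\theta$ we have $w'_t-\theta=u-\eta_t\langle u,x_t\rangle x_t+\eta_t\xi_tx_t$. Since $\eta_t\|x_t\|_2^2\le1$,
\[
\|u-\eta_t\langle u,x_t\rangle x_t\|_2^2\le\|u\|_2^2-\eta_t\langle u,x_t\rangle^2.
\]
The variables $u$, $x_t$ and $\xi_t$ are independent and $E[\xi_t]=0$, so $E[\|w'_t-\theta\|_2^2]\le(1-\eta_t\lambda)e_{t-1}+\eta_t^2\sigma^2K$. Projection does not increase the distance to $\theta$. Rounding moves the point by at most $\delta\sqrt d$ within the ball, so it adds at most $4R\delta\sqrt d\le\epsilon/(2n)$ to the squared distance. Multiplying by $s^2$, where $s=t+t_0$, and using $s(s-2)\le(s-1)^2$, we get
\[
s^2e_t\le(s-1)^2e_{t-1}+\frac{4\sigma^2K}{\lambda^2}+\frac{s^2\epsilon}{2n}.
\]
Sum over $t\le n$ and divide by $(n+t_0)^2$. Since $e_0\le R^2$,
\[
e_n\le\frac{t_0R^2+4\sigma^2K/\lambda^2}{n}+\frac\epsilon2=\frac{C_3d}{2n}+\frac\epsilon2\le\epsilon.\qedhere
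\]
\end{proof}

\section{Unbounded Regression Coefficients: An Example}
\label{app:example}

This example explains the extra hypothesis in Theorem~\ref{thm:regression}. Fix $T$ and $\sigma>0$, and take $d=B=1$. For $\tau\in(0,1)$, let $x$ be uniform on $\{\tau,1\}$ and let $\theta=\pm\sigma/\tau$. Then $x\ne0$ and $E[x^2]\in[1/2,1]$, so the conditions of~\cite{ILMS} hold with parameters independent of $\tau$.

With probability $2^{-T}$ every predictor equals $\tau$. The outcomes are then $T$ independent draws from $N(\pm\sigma,\sigma^2)$, whose joint densities $f_+$ and $f_-$ do not depend on $\tau$. Every output $w$ satisfies $(w-\sigma/\tau)^2+(w+\sigma/\tau)^2\ge2\sigma^2/\tau^2$. Hence, for any estimator with access to all the data, the expected losses under the two signs add up to at least
\[
2^{-T}\cdot\frac{2\sigma^2}{\tau^2}\int\min\{f_+,f_-\}.
\]
The integral is positive, so this tends to infinity as $\tau\to0$. Mean estimation has no such obstruction, and Theorem~\ref{thm:mean} holds for every $\theta\in\reals^d$.

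\end{document}
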